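# GLOBAL MAXIMUM OF THE SAMPLE LIKELIHOOD IN THE MODEL OF CONDITIONAL INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two observable features are assumed independent given a hidden state. Schlesinger showed that for two states every nontrivial solution of the likelihood equations is a global maximum, provided that the observed frequencies satisfy the model exactly. Frequencies in a sample generally do not. This article treats samples, including very sparse ones, and any fixed number of states. For a nondegenerate model it is enough that every value of each feature is expected to occur a logarithmic number of times. With high probability the table of greatest likelihood is then unique, a spectral test recognizes it, and a simple iteration converges to it geometrically. For two states the unmodified self-learning (EM) algorithm converges to it from a small random perturbation of the independence model, and every false local maximum has almost the likelihood of independence. The order of the sample size cannot be lowered in the description of stable points.

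## 1. Description of the model

An object has features $x\in X$, $y\in Y$ and a hidden state $k\in K$. The sets are finite, $r=|K|$ and $M=|X|+|Y|$. A model $A$ is a distribution $p(x,y,k)=p(k)p(x|k)p(y|k)$, and its *table* is $p(x,y)=\sum_k p(x,y,k)$. Fitting it is also known as latent class analysis, probabilistic latent semantic analysis [4], or Kullback–Leibler nonnegative matrix factorization [5].

Let $p^*(x,y)$ be the frequencies in a sample of $m$ pairs. Values that never occur are deleted from $X$ and $Y$. Put $\lambda(x,y)=p^*(x)p^*(y)$. The log-likelihood per observation, counted from the level of independence, is

$$F=\sum_{x,y}p^*(x,y)\log\frac{p(x,y)}{\lambda(x,y)} .$$

The self-learning algorithm $T$ [2, 3] replaces $p(x,k)$ by $p(x,k)R_k(x)$ and $p(y,k)$ by $p(y,k)R_k(y)$, where

$$R_k(x)=\sum_y\frac{p^*(x,y)}{p(x,y)}\,p(y|k),\qquad R_k(y)=\sum_x\frac{p^*(x,y)}{p(x,y)}\,p(x|k).$$

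Terms with $p^*(x,y)=0$ are omitted. A model with $T(A)=A$ is a *stable point*.

Schlesinger [1, Theorem 3] showed that for $r=2$ a solution of $R_k\equiv1$ is either trivial or a global maximum of $F$. He assumes that $p^*$ is itself the table of a two-state model, and he leaves $r>2$ open. The assumption is severe, since a sample with $m\ll|X||Y|$ gives a table that is mostly zeros and typically has large rank.

Without this assumption even $4\times4$ tables have false local maxima [6]. Global optimality has been verified for special tables [7], and for small ones by computing all critical points [8]. Other methods give accurate estimates for large tables [9, 10], but they do not find the maximum of the likelihood. Global convergence of EM is known for certain Gaussian models [11, 12]. The closest result of that kind is due to Wu and Zhou [13], who treat the sample likelihood of a symmetric mixture of two Gaussians.

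The first aim of this article is to recognize the exact global maximum for sample frequencies and any $r$ (Theorems 1 and 2). The second is to find it (Theorems 3 and 4). For uniform marginals a sample of order $M\log M$ suffices, and Theorem 5 shows that the description of stable points fails below this order.

Several tools are borrowed. Certifying a maximum by a spectral bound, and verifying the bound by leaving out one row, follow work on phase synchronization and matrix completion [14, 15]. The iteration of Theorem 3 is of the type studied in [16]. Small random starts were used in [13].

**Notation.** For a signed measure $\omega$ on $X\times Y$ write $\omega[\psi]=\sum\omega(x,y)\psi(x,y)$. For a scalar or vector function of one feature, $E$ and $\|\cdot\|$ are the mean and the $L^2$ norm under the marginal of $p^*$. Euclidean length is $|\cdot|$. The norm $\|\omega\|$ is the largest singular value of the matrix $\omega/\sqrt\lambda$, so that

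$$|\omega[\xi\cdot\zeta]|\le\|\omega\|\,\|\xi\|\,\|\zeta\|$$

for vector functions $\xi(x)$, $\zeta(y)$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they do not depend on $X$, $Y$ or $m$.

Two standard consequences of Jensen's inequality will be used. The first is

$$F(T(A))-F(A)\ge \mathrm{KL}\big(T(A)\,\|\,A\big). \tag{1}$$

For the second, take any distribution $Q=p^*(x,y)q(k|x,y)$. Let $A_Q$ be the model with the same $(x,k)$ and $(y,k)$ marginals. In terms of the entropies of $Q$, put $J(Q)=H(k)-H(k|x)-H(k|y)+H(k|x,y)$. Then

$$J(Q)\le F(A_Q),\qquad\text{and}\qquad F(A)\le J(Q)\le H(k)\ \text{ if } q \text{ is the posterior of } A. \tag{2}$$

In the latter case $A_Q=T(A)$.

## 2. Recognizability of the global maximum

Let $u:X\to\mathbb R^r$ and $v:Y\to\mathbb R^r$ satisfy $\varphi(x,y)=u(x)\cdot v(y)>0$. Put $p=\varphi\lambda$ and $\mu=p^*/\varphi$. The likelihood equations are

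$$(\mu-\lambda)[\xi\cdot v]=(\mu-\lambda)[u\cdot\zeta]=0\quad\text{for all }\xi(x),\ \zeta(y). \tag{3}$$

For a stable point with positive probabilities, take $u_k=p(k|x)$ and $v_k=p(y|k)/p^*(y)$. Then (3) says exactly that $R_k\equiv1$.

Taking $\xi=u$ at one value $x$ and zero elsewhere, and similarly for $y$, shows that $p$ has the marginals of $p^*$. Hence $Eu\cdot v(y)=u(x)\cdot Ev=1$, and (3) shows that $\mu$ has these marginals too. Thus $\mu$ is the distribution left when the fitted dependence is divided out of the data, and $\|\mu-\lambda\|$ is its maximal correlation.

**Definition.** Let $B\ge1$. A solution of (3), and its table, are called *$(B,\varepsilon)$-regular* if for all $x,y$

$$|u(x)|\le B,\qquad |v(y)|\le B,\qquad \varphi(x,y)\ge 1/B, \tag{4}$$

$$\sum_y p^*(y|x)\,v(y)v(y)^\top\succeq I/B,\qquad \sum_x p^*(x|y)\,u(x)u(x)^\top\succeq I/B, \tag{5}$$

$$\|\mu-\lambda\|\le\varepsilon. \tag{6}$$

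These conditions involve only the data and the solution being tested.

**Theorem 1.** *There is $\varepsilon_1(B,r)>0$ such that, for arbitrary frequencies $p^*$ and $\varepsilon\le\varepsilon_1$, a $(B,\varepsilon)$-regular table is the unique maximizer of $F$ among all probability tables of rank at most $r$. In particular, a stable point with such a table is a global maximum of the likelihood.*

We first note three consequences of regularity. Since $p^*-p=(u\cdot v)(\mu-\lambda)$,

$$\|p^*-p\|\le B^2\varepsilon. \tag{7}$$

Averaging (5) gives $U=Euu^\top\succeq I/B$ and $V=Evv^\top\succeq I/B$. So the kernel $\varphi$, as an operator between the two $L^2$ spaces, has $r$ singular values of size at least $1/B$.

Finally, every factorization $\varphi=\bar u\cdot\bar v$ in $\mathbb R^r$ has the form $(Zu,Z^{-\top}v)$. Bounds on $\|\bar u\|$ and $\|\bar v\|$ therefore bound $Z$ and $Z^{-1}$. Hence

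$$\|\bar u\|,\|\bar v\|\le D\quad\Longrightarrow\quad(\bar u,\bar v)\text{ is }(B',\varepsilon)\text{-regular, with }B'=B'(B,D). \tag{8}$$

In particular, the test may always be applied to the singular value factorization.

In the next two lemmas $(u,v)$ is $(B,\varepsilon)$-regular and $d^2=\|\xi\|^2+\|\zeta\|^2$.

**Lemma 1.** *Let $|\xi|,|\zeta|\le D$ everywhere and $\lambda[(\xi\cdot v)(u\cdot\zeta)]\ge0$. Put $\Delta=(u+\xi)\cdot(v+\zeta)-\varphi$. Then*

$$\mu[(\xi\cdot\zeta)^2]\le(d^2+D^2\varepsilon)\,d^2,\qquad \mu[\Delta^2]\ge\Big(\frac1{2B^3}-B^2\varepsilon-d^2-D^2\varepsilon\Big)d^2 .$$

*Proof.* By (6), $\mu[|\xi|^2|\zeta|^2]\le\|\xi\|^2\|\zeta\|^2+\varepsilon D^2\|\xi\|\|\zeta\|$. This gives the first inequality.

Since $\mu\ge p^*/B^2$, condition (5) gives $\mu[(\xi\cdot v)^2+(u\cdot\zeta)^2]\ge d^2/B^3$. The cross term $(\xi\cdot v)(u\cdot\zeta)$ is the inner product of the matrices $\xi u^\top$ and $v\zeta^\top$. By (6) its $\mu$-mean is at least $-\varepsilon B^2\|\xi\|\|\zeta\|$. It remains to use $\Delta^2\ge\frac12(\xi\cdot v+u\cdot\zeta)^2-(\xi\cdot\zeta)^2$. ∎

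A competing table is not assumed to have bounded factors. The next lemma derives such a bound from nonnegativity.

**Lemma 2.** *Let $\varphi'\lambda$ be a probability table of rank at most $r$ with the marginals of $p^*$, and let $\Delta=\varphi'-\varphi$. Then*

$$|(\mu-\lambda)[\Delta\psi\chi]|\le2r\varepsilon\quad\text{whenever }|\psi(x)|\le1,\ |\chi(y)|\le1. \tag{9}$$

*If also $\mu[|\Delta|]\le\eta$ and $\eta+\varepsilon\le c$, then $\varphi'=(u+\xi)\cdot(v+\zeta)$ with $E\xi u^\top=0$, $|\xi|,|\zeta|\le C$ and $d^2\le C(\eta+\varepsilon)$. The constants depend only on $B$ and $r$.*

*Proof.* The kernels $\varphi$ and $\varphi'$ define conditional expectations, so their singular values are at most 1. Each is thus a sum of $r$ products $f(x)g(y)$ with $\|f\|,\|g\|\le1$. Now (6) gives (9), and consequently

$$|\lambda[\Delta\psi\chi]|\le\eta+2r\varepsilon. \tag{10}$$

Define

$$\tilde u(x)=V^{-1}\sum_yp^*(y)\varphi'(x,y)v(y),\qquad v'(y)=U^{-1}\sum_xp^*(x)\varphi'(x,y)u(x).$$

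Both sums are convex combinations, so $|\tilde u|,|v'|\le B^2$. With $\varphi$ in place of $\varphi'$, the same formulas return $u$ and $v$. In (10), take one test function proportional to a coordinate of $V^{-1}v$ or $U^{-1}u$, and the other equal to the sign of the resulting difference. This gives

$$E|\tilde u-u|+E|v'-v|\le C(\eta+\varepsilon).$$

Hence $\Gamma=U^{-1}Eu\tilde u^\top$ equals $I+O(\eta+\varepsilon)$ and is invertible.

Write $\varphi'=s(x)\cdot t(y)$ in $\mathbb R^r$. Put $G_1=U^{-1}Eus^\top$ and $G_2=(Etv^\top)V^{-1}$. Then $v'=G_1t$, $\tilde u^\top=s^\top G_2$ and $\Gamma=G_1G_2$. Therefore $\varphi'=u'\cdot v'$ with $u'=\Gamma^{-\top}\tilde u$, and $Euu'^\top=U$. The functions $\xi=u'-u$ and $\zeta=v'-v$ have the stated properties. ∎

*Proof of Theorem 1.* By compactness, $F$ has a maximizer $p'=\varphi'\lambda$ among the tables of rank at most $r$. It has the marginals of $p^*$, since otherwise rescaling its rows or columns would increase $F$. From $\log z\le2(\sqrt z-1)$ and $\lambda[\Delta]=0$,

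$$0\le\mu\big[\varphi\log(\varphi'/\varphi)\big]\le(\mu-\lambda)[\Delta]-\mu\big[(\sqrt{\varphi'}-\sqrt\varphi)^2\big]. \tag{11}$$

By (9) the last mean is at most $2r\varepsilon$, and $\mu[\varphi+\varphi']\le2+2r\varepsilon$. The Cauchy–Schwarz inequality gives $\mu[|\Delta|]\le C\sqrt\varepsilon$. So Lemma 2 applies, with $d^2\le C\sqrt\varepsilon$.

By (3) and (6), $(\mu-\lambda)[\Delta]=(\mu-\lambda)[\xi\cdot\zeta]\le\varepsilon d^2$. As $\varphi'$ is now known to be bounded, Lemma 1 shows that the last mean in (11) is at least $cd^2$. For small $\varepsilon$ this forces $d=0$. ∎

We next show that samples pass the test. Call a model $p^\circ$ *$\beta$-nondegenerate* if $p^\circ(k|y)\ge\beta$ for all $k,y$, and the two $r\times r$ matrices

$$\sum_xp^\circ(x)p^\circ(k|x)p^\circ(k'|x),\qquad\sum_yp^\circ(y)p^\circ(k|y)p^\circ(k'|y)$$

have all eigenvalues at least $\beta$. No lower bound is imposed on $p^\circ(k|x)$, so the feature $x$ may have ideal representatives in the sense of [1]. Let $p^\circ_{\min}>0$ be the least of the probabilities $p^\circ(x)$, $p^\circ(y)$.

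**Theorem 2.** *For $\beta,\varepsilon>0$ there are $B=B(\beta)$ and $C=C(\beta,\varepsilon)$ with the following property. Let $0<\delta<1$, and let the sample consist of*

$$m\ge C\,\frac{\log(M/\delta)}{p^\circ_{\min}} \tag{12}$$

*independent observations of a $\beta$-nondegenerate model. With probability at least $1-\delta$ there is a stable point with positive probabilities whose table $p$ is $(B,\varepsilon)$-regular and satisfies $|p(x,y)/p^\circ(x,y)-1|\le\varepsilon$ for all $x,y$.*

*Proof.* In this proof, means and norms refer to the true marginals, and $\lambda^\circ$ is their product. Constants depend only on $\beta$ (note that $r\le1/\beta$). A small number $\tau$ is chosen at the end.

*Step 1. A positive factorization.* The kernel $\varphi^\circ=p^\circ/\lambda^\circ$ is the inner product of the vectors $(p^\circ(k|x))_k$ and $(p^\circ(k|y)/p^\circ(k))_k$. The second has coordinates in $[\beta,1/\beta]$. Multiply the first by $(1-t)I+t\mathbf 1\mathbf 1^\top/r$, where $t=\beta^2/2$, and the second by the inverse matrix. We obtain $\varphi^\circ=u^\circ\cdot v^\circ$, with all coordinates in $[c,C]$ and $Eu^\circ u^{\circ\top},Ev^\circ v^{\circ\top}\succeq cI$.

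*Step 2. Concentration.* Call a nonnegative table $w$ *$\tau$-good* if $\|w/\varphi^\circ-\lambda^\circ\|\le\tau$ and, for all $x,y$,

$$\Big|\sum_{y'}\big((w-p^\circ)\psi\big)(x,y')\Big|\le\tau p^\circ(x),\qquad\Big|\sum_{x'}\big((w-p^\circ)\psi\big)(x',y)\Big|\le\tau p^\circ(y). \tag{13}$$

Here $\psi$ ranges over the constant 1, the indicators of single cells, and the entries of $u^\circ$, $v^\circ$, $u^\circ u^{\circ\top}$, $v^\circ v^{\circ\top}$ divided by $\varphi^\circ$.

We use the matrix Bernstein inequality [17, Theorem 1.6]. Let $Z_i$ be independent centered $|X|\times|Y|$ matrices of norm at most $L$, and let the expectations of $\sum Z_iZ_i^\top$ and $\sum Z_i^\top Z_i$ have norm at most $s^2$. Then

$$\Pr\Big(\big\|\textstyle\sum Z_i\big\|\ge t\Big)\le M\exp\Big(-\dfrac{t^2/2}{s^2+Lt/3}\Big).$$

Apply it, after centering, to the matrices with the single entry $1/(\varphi^\circ\sqrt{\lambda^\circ})$ at the observed cell. Here $L\le C/p^\circ_{\min}$ and $s^2\le CmM\le Cm/p^\circ_{\min}$. Apply the scalar Bernstein inequality to (13). It follows that $p^*$ is $\tau$-good except with probability

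$$CM^2\exp(-c\tau^2mp^\circ_{\min}). \tag{14}$$

Let $w^x$ be $p^*$ with row $x$ replaced by the same row of $p^\circ$. If $p^*$ is $\tau$-good, then $w^x$ is $C\tau$-good. Indeed, zeroing a row does not increase the norm, and the indicators in (13) bound the change in each column.

*Step 3. A concave problem.* For a $C\tau$-good table $w$, consider

$$G_w(u,v)=w[\log(u\cdot v)]-\lambda^\circ[u\cdot v]-L_0\,|E(u-u^\circ)u^{\circ\top}|^2$$

on the set where $|u(x)-u^\circ(x)|\le\rho$ and $|v(y)-v^\circ(y)|\le\rho$ for all $x,y$. The penalty uses the Frobenius norm. Put $\omega=w/\varphi^\circ$. The second derivative at $(u^\circ,v^\circ)$ in the direction $(\xi,\zeta)$ is

$$-\omega\big[(\xi\cdot v^\circ+u^\circ\cdot\zeta)^2/\varphi^\circ\big]+2(\omega-\lambda^\circ)[\xi\cdot\zeta]-2L_0|E\xi u^{\circ\top}|^2 .$$

Bound $1/\varphi^\circ$ from below and expand the square as in Lemma 1, using (13) for the two pure terms. The expression is then at most

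$$-(c-C\tau)d^2+C|E\xi u^{\circ\top}|\,d-2L_0|E\xi u^{\circ\top}|^2 .$$

At any other point of the set, the second derivative differs by at most $C\rho d^2$. Fix $L_0$ large and $\rho$ small, with $\rho$ less than half of every coordinate of $u^\circ$ and $v^\circ$. For small $\tau$, the second derivative is at most $-cd^2$ throughout the set.

The first derivative at $(u^\circ,v^\circ)$ is $(\omega-\lambda^\circ)[\xi\cdot v^\circ+u^\circ\cdot\zeta]\le C\tau d$. So the maximizer of $G_w$ lies within $C\tau$ of $(u^\circ,v^\circ)$ in $L^2$. Denote it by $(u,v)$ for $w=p^*$, and by $(u^x,v^x)$ for $w=w^x$. If $w^x$ is not good, select a maximizer by any fixed rule.

*Step 4. Closeness at every value.* Suppose that $p^*$ is $\tau$-good. The first derivatives of $G_{p^*}$ and $G_{w^x}$ differ by at most

$$C\sum_y(p^*+p^\circ)(x,y)\big(|\xi(x)|+|\zeta(y)|\big)\le C\sqrt{p^\circ(x)}\;d .$$

Strong concavity and Step 3 give $\|v-v^x\|\le C\min(\sqrt{p^\circ(x)},\tau)$. Apply the norm bound for $p^*/\varphi^\circ-\lambda^\circ$ to the indicator of $x$ and the function $|v-v^x|$. This yields

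$$\sum_yp^*(x,y)|v-v^x|\le C\big(p^\circ(x)+\tau\sqrt{p^\circ(x)}\big)\|v-v^x\|\le C\tau p^\circ(x).$$

Now condition on which observations have first feature $x$, and on all the other observations. This fixes $v^x$, while the remaining second features are independent with law $p^\circ(\cdot|x)$. If there are at least $mp^\circ(x)/2$ of them, Hoeffding's inequality gives

$$\sum_yp^*(y|x)|v^x-v^\circ|\le C\|v^x-v^\circ\|+\tau$$

except with probability $\exp(-c\tau^2mp^\circ(x))$. Thus, outside an event of probability (14), every $x$ satisfies

$$\sum_yp^*(x,y)|v(y)-v^\circ(y)|\le C\tau p^\circ(x). \tag{15}$$

View $G_{p^*}$ as a function of the single vector $u(x)$, with all other vectors fixed at the maximizer. By (13), (15) and Step 3, its gradient at $u^\circ(x)$ has length at most $C\tau p^\circ(x)$. Its modulus of concavity is at least $cp^\circ(x)$. Hence $|u(x)-u^\circ(x)|\le C\tau$. The same argument for columns gives $|v(y)-v^\circ(y)|\le C\tau$.

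*Step 5. Regularity.* For small $\tau$ the maximizer is interior. The first two terms of $G_{p^*}$ are invariant under $(u,v)\mapsto(Zu,Z^{-\top}v)$, so the penalty is stationary at $Z=I$. Since $Euu^{\circ\top}$ is invertible, this means $E(u-u^\circ)u^{\circ\top}=0$. The gradient of the penalty therefore vanishes, and so does the gradient of the first two terms.

This is (3) for $\hat u=u\,p^\circ(x)/p^*(x)$ and $\hat v=v\,p^\circ(y)/p^*(y)$. Their coordinates are positive, so $p(x,y,k)=\lambda\hat u_k\hat v_k$ is a stable point. The pair $(\hat u,\hat v)$ is uniformly within $C\tau$ of $(u^\circ,v^\circ)$. Together with (13), this gives (4), (5) and $p/p^\circ=1+O(\tau)$. Finally,

$$\mu-\lambda=\frac{\lambda}{\lambda^\circ}\Big(\frac{p^*}{u\cdot v}-\lambda^\circ\Big),\qquad \frac{p^*}{u\cdot v}=(1+O(\tau))\frac{p^*}{\varphi^\circ}\ \text{ in every cell}.$$

The table $p^*/\varphi^\circ$ is nonnegative and within $\tau$ of $\lambda^\circ$ in norm. The empirical and true marginals agree up to factors $1\pm\tau$. So the left side of (6) is at most $C\tau$. Choose $\tau$ with $C\tau\le\varepsilon$. Then (12) makes (14) at most $\delta$. ∎

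## 3. The maximization problem and ways of solving it

Theorems 3 and 4 assume only that a regular table exists. By Theorem 2 they apply to samples of size (12).

For arbitrary $r$ we use the following iteration. Let $\sigma_i,f_i,g_i$, $i\le r$, be the leading singular values and unit singular functions of the kernel $p^*/\lambda$. Put $u^0=(f_i)$ and $v^0=(\sigma_ig_i)$. Let $\Pi$ be the projection of $\mathbb R^r$ onto the ball of radius $D$. Let $\ell(z)=\log z$ for $z\ge1/B$, continued to the left by its quadratic Taylor polynomial. Starting from $(\Pi u^0,\Pi v^0)$, repeat

$$u(x)\leftarrow\Pi\Big(u(x)+h\sum_yp^*(y|x)\,\ell'(u\cdot v)\,v(y)-hEv\Big) \tag{16}$$

simultaneously with the symmetric update of $v$. One step takes $O(mr)$ operations.

**Theorem 3.** *There are $\varepsilon_2,h,D,c,C>0$, depending only on $B$ and $r$, with the following property. If a $(B,\varepsilon)$-regular table $\varphi\lambda$ exists with $\varepsilon\le\varepsilon_2$, then after $t$ steps of (16) one has $\lambda[(u\cdot v-\varphi)^2]\le Ce^{-ct}$.*

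*Proof.* Let $(\hat u,\hat v)$ be the regular pair. By (7), $\sigma_r\ge1/(2B)$, and $u^0\cdot v^0-\varphi$ has operator norm at most $2B^2\varepsilon$.

Put $\Gamma=Eu^0\hat u^\top$. Since $v^0(y)=\sum_xp^*(x|y)u^0(x)$, (7) gives $\|v^0-\Gamma\hat v\|\le C\varepsilon$. Hence $\Gamma$ has a bounded inverse. With $\bar v=\Gamma\hat v$ and $\bar u=\Gamma^{-\top}\hat u$,

$$(u^0-\bar u)\cdot v^0=(u^0\cdot v^0-\varphi)-\bar u\cdot(v^0-\bar v).$$

Applying both sides to the $g_i$ gives $\|u^0-\bar u\|\le C\varepsilon$. So $(u^0,v^0)$ is within $C\varepsilon$ of a factorization of $\varphi$.

By (8), choose $D$ so that every factorization of $\varphi$ with norms at most $\sqrt r+1$ is $(D,\varepsilon)$-regular. Such factorizations are fixed by $\Pi$.

Write the current pair as $(\bar u+\xi,\bar v+\zeta)$, where $(\bar u,\bar v)$ is now a nearest factorization of $\varphi$, at distance $d$. Suppose that $d$ is small and that the current pair is within $1/2$ of $(u^0,v^0)$. Minimality of the distance gives $E\xi\bar u^\top=E\bar v\zeta^\top$. Hence $\lambda[(\xi\cdot\bar v)(\bar u\cdot\zeta)]\ge0$, and Lemma 1 applies.

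Step (16) is a projected $L^2$ gradient step for $G=p^*[\ell(u\cdot v)]-\lambda[u\cdot v]$. We have $\ell'(u\cdot v)=1/\varphi-w\Delta$, where $c\le w(x,y)\le C$. By (3), the derivative of $G$ in a direction $(\xi',\zeta')$ is

$$-p^*\big[w\Delta\,(\xi'\cdot v+u\cdot\zeta')\big]+(\mu-\lambda)[\xi'\cdot\zeta+\xi\cdot\zeta'].$$

Thus $\|\nabla G\|\le Cd$. In the direction $(\xi,\zeta)$, the factor $\xi\cdot v+u\cdot\zeta$ equals $\Delta+\xi\cdot\zeta$. By Lemma 1 the derivative in this direction is at most

$$-c\,\mu[\Delta^2]+C\mu[(\xi\cdot\zeta)^2]+\varepsilon d^2\le-cd^2 .$$

For a small fixed $h$, each step therefore reduces $d$ by a constant factor and has length at most $Cd$. The total displacement is $O(\varepsilon)$, so the suppositions hold at every step by induction. ∎

For two states the algorithm $T$ itself suffices. Call a stable point *proper* if all $p(k)>0$ and all $R_k(x),R_k(y)\le1$. These are the first-order conditions for a maximum when zero probabilities are allowed. Every stable point with positive probabilities is proper, and so is every local maximum with $F>0$. Let $p^*_{\min}$ be the least marginal frequency.

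**Theorem 4.** *Let $r=2$. There is $\gamma_0(B)>0$ such that the following holds for every $0<\gamma\le\gamma_0$, whenever a $(B,\varepsilon)$-regular table exists with $\varepsilon\le\varepsilon_3(B,\gamma)$.*

*a) Every proper stable point with $F\ge\gamma$ is a global maximum.*

*b) If $T$ starts from positive probabilities and ever reaches $F\ge\gamma$, it converges to a global maximum.*

*c) Let the start have the marginals of $p^*$, with $p(k{=}1|x)=\frac12+a(x)$ and $p(k{=}1|y)=\frac12+b(y)$. Let $(a,b)$ be uniform on the sphere $Ea=Eb=0$, $\|a\|^2+\|b\|^2=\eta^2$, where $0<\eta\le(\delta p^*_{\min})^{C(B)}$. Then $T$ converges to a global maximum with probability at least $1-\delta$.*

*Proof.* Write the regular kernel as $\varphi=1+f(x)g(y)$, with $Ef=Eg=0$ and $\|f\|=\|g\|$. By (8), after enlarging $B$, we may take $u=(1,f)$ and $v=(1,g)$. Put

$$S\zeta(x)=\sum_yp^*(y|x)\zeta(y),\qquad S_0\zeta(x)=\sum_yp^*(y)\varphi(x,y)\zeta(y).$$

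By (7) and (4),

$$\|S-S_0\|\le B^2\varepsilon,\qquad E\zeta/B\le S_0\zeta\le B^2E\zeta\quad\text{for }\zeta\ge0. \tag{17}$$

*Part a), step 1. A second factorization of the data.* Take a proper stable point with $F\ge\gamma$. Put $\pi=p(k{=}1)$ and $s=\sqrt{\pi/(1-\pi)}$. Its table is $\varphi'\lambda$, where $\varphi'=1+a(x)b(y)$,

$$a(x)=\frac{p(k{=}1|x)-\pi}{\sqrt{\pi(1-\pi)}}\in[-s,1/s],$$

and $b$ is defined in the same way. Both have mean zero. By (2) the entropy of $k$ is at least $\gamma$, so $|a|,|b|\le C$. In part a) the constants depend on $B$ and $\gamma$.

Put $e(x)=\sum_yp^*(y|x)\,b/\varphi'$ and $e'(y)=\sum_xp^*(x|y)\,a/\varphi'$. Then

$$R_1(x)=1+(1/s-a)e,\qquad R_2(x)=1-(s+a)e.$$

Properness gives $ae\ge0$, and $e=0$ unless $a$ is an endpoint of its interval. The same holds for $b$ and $e'$.

Let $\mu_0=p^*/\varphi'$, taken as zero where $p^*=0$. Its row sums are $p^*(x)(1-ae)$ and its column sums are $p^*(y)(1-be')$. Let $N_+$ and $N_-$ be the sums of the deficits $p^*(x)ae$ over the rows with $a=1/s$ and $a=-s$ respectively. Define $N'_\pm$ likewise for columns. Computing $\mu_0[1]$ and $\mu_0[a]$ by rows and by columns gives

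$$N_++N_-=N'_++N'_-,\qquad sN_--N_+/s=sN'_+-N'_-/s .$$

Hence $N_+=N'_-$ and $N_-=N'_+$. The deficits can therefore be filled by a nonnegative measure on the two rectangles where $ab=-1$. Adding it to $\mu_0$ gives a distribution $\mu'$ with the marginals of $p^*$, such that

$$p^*=\varphi'\mu',\qquad\mu'[\xi b]=\mu'[a\zeta]=0\quad\text{for all }\xi(x),\ \zeta(y). \tag{18}$$

With $\Delta=\varphi'-\varphi$, the identity $\varphi\mu=\varphi'\mu'$ yields

$$\mu-\mu'=\mu'\Delta/\varphi,\qquad\mu\le C\mu'. \tag{19}$$

*Step 2. The two tables are close.* Put $\kappa=Egb$. By (7),

$$\gamma\le F\le p^*[ab]\le\kappa\,Efa+C\varepsilon.$$

So $|\kappa|\ge c$ and $\|b\|\ge c$.

Let $P(x)=\sum_y\mu'(x,y)b(y)^2/p^*(x)$. By (18), $Sb=aP$. Since $S_0b=\kappa f$, we get $\|aP-\kappa f\|\le C\varepsilon$. Also $C\ge P\ge cS(b^2)$. By (17) and Chebyshev's inequality, $P\ge c_0$ outside a set of probability $C\varepsilon^2$, for some constant $c_0>0$. The weight $W=1/\max(P,c_0)$ thus lies in $[c,C]$ and satisfies $E|a-\kappa Wf|\le C\varepsilon$.

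By (18), $\mu'[W\Delta]=\mu'[(a/\kappa-Wf)g]=O(\varepsilon)$. Since $\lambda[W\Delta]=0$, condition (6) gives $\mu[W\Delta]=O(\varepsilon)$. Subtracting and using (19), we find

$$\mu'[W\Delta^2/\varphi]=O(\varepsilon).$$

Hence $\mu[|\Delta|]\le C\sqrt\varepsilon$, and Lemma 2 applies. Its condition $E\xi u^\top=0$ forces the factorization to be $(1,ta)\cdot(1,b/t)$ for some $t\ne0$. Rename $ta$ and $b/t$ as $a$ and $b$, which preserves (18) and the inequalities $ae,be'\ge0$. The scalar functions $\xi=a-f$ and $\zeta=b-g$ are then bounded, and $d^2\le C\sqrt\varepsilon$.

*Step 3. Cells with small $\varphi'$ have little weight.* Extend each of the intervals $[\min f,\max f]$ and $[\min g,\max g]$ by a constant $\rho$ at both ends. Choose $\rho$ so small that $1+tt'\ge1/(2B)$ on their product. Let $X_0$ and $Y_0$ be the sets where $a$ and $b$ leave the extended intervals.

Suppose $a(x)>t=\max f+\rho$, and note that $t>0$. Then $e(x)\ge0$. On the observed cells of this row, $1+tb>0$ and $b/(1+tb)\ge b/\varphi'$. The function $b\mapsto b/(1+tb)$ is concave, so

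$$0\le\sum_yp^*(y|x)\frac b{1+tb}\le\sum_yp^*(y|x)\frac g{1+tg}+4B^2\,S|\zeta|(x).$$

By (3), $\sum_yp^*(y|x)\,g/\varphi=0$. The sum on the right therefore equals

$$-(t-f(x))\sum_yp^*(y|x)\frac{g^2}{(1+tg)\varphi},$$

which is at most $-c$ by (5). The other side of the interval is symmetric. Thus $S|\zeta|\ge c$ on $X_0$.

On the other hand, $S_0|\zeta|\le B^2d$ is small. By (17) and Chebyshev's inequality, $p^*(X_0)\le C\varepsilon^2d^2$. The same bound holds for $Y_0$. When $x\notin X_0$ and $y\notin Y_0$, we have $\varphi'\ge1/(2B)$ and hence $\mu'\le C\mu$. Since $\mu'$ has the marginals of $p^*$, Lemma 1 gives

$$\mu'[\xi^2\zeta^2]\le C(\varepsilon+d^2)\,d^2. \tag{20}$$

*Step 4. The two tables coincide.* The function $\xi b+a\zeta=\Delta+\xi\zeta$ has $\mu'$-mean zero by (18). By (3) and (6), its $\mu$-mean is $2\mu[\xi\zeta]\le\varepsilon d^2$. So (19) gives $\mu'[\Delta(\Delta+\xi\zeta)/\varphi]\le\varepsilon d^2$. Now use $\Delta(\Delta+\xi\zeta)\ge\frac12(\Delta^2-\xi^2\zeta^2)$, together with (20) and Lemma 1:

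$$cd^2\le\mu[\Delta^2]\le C\mu'[\Delta^2]\le C(\varepsilon+d^2)\,d^2 .$$

For small $\varepsilon$ this forces $d=0$. Theorem 1 completes part a).

*Part b).* We show that the iterates converge, by the method of [18]. Here constants may depend on the data and the start.

Once $F\ge\gamma$, (2) keeps all later values of $p(k)$ away from zero. Since $F$ does not decrease, $p(x,y)$ stays away from zero on the observed cells. So the $R_k$ are bounded.

Let $w^t$ be the vector of square roots of $p(k)$, $p(x|k)$, $p(y|k)$ at step $t$. The function $\Phi(w)=\sum p^*\log p-\sum p$ is analytic near the closure of this sequence. By (1),

$$\Phi(w^{t+1})-\Phi(w^t)\ge c|w^{t+1}-w^t|^2.$$

The partial derivatives of $\Phi$ at $w^t$ are $2\sqrt{p(k)}\,(p^{t+1}(k)/p(k)-1)$, $2p(k)\sqrt{p(x|k)}\,(R_k(x)-1)$, and the analogous terms for $y$. Since $|R_k-1|\le C|\sqrt{R_k}-1|$, we get $|\nabla\Phi(w^t)|\le C|w^{t+1}-w^t|$.

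Let $\bar w$ be an accumulation point, and put $g_t=\Phi(\bar w)-\Phi(w^t)$. Łojasiewicz's inequality states that $|\nabla\Phi(w)|\ge c|\Phi(w)-\Phi(\bar w)|^\theta$ near $\bar w$, for some $\theta\in(0,1)$. Hence, near $\bar w$,

$$|w^{t+1}-w^t|\le C\big(g_t^{1-\theta}-g_{t+1}^{1-\theta}\big).$$

These bounds telescope, so the sequence eventually stays near $\bar w$ and converges to it.

The limit is stable. If it had $R_k(x)>1$, the positive numbers $p^t(x,k)$ would grow without bound, and likewise for $y$. So the limit is proper, and part a) applies.

*Part c).* Here constants depend only on $B$. At each step write $p(k{=}1)=\pi$, $p(k{=}1|x)=\pi+a$, $p(k{=}1|y)=\pi+b$ and $z^2=\|a\|^2+\|b\|^2$. Bayes' formula for $q=p(k{=}1|x,y)$ is equivalent to

$$q=\pi+a+b+\frac{1-\pi-q}{\pi(1-\pi)}\,ab .$$

While $\pi\in[\frac14,\frac34]$, the last term has size at most $4|ab|$. One step of $T$ therefore changes $\pi$ by at most $2z^2$. It maps $(a,b)$ to $(a+Sb,\ b+S^\top a)$ plus an error. By (17),

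$$\big\||a|\,S|b|\big\|\le B^2\big(\|a\|+\varepsilon\max|a|\big)\|b\|,$$

so the norm of the error is at most

$$C\Big(z+\varepsilon\min\big(1,\,z/\sqrt{p^*_{\min}}\big)\Big)z. \tag{21}$$

On centered pairs the linear part is symmetric. By (17), its top eigenvalue is $1+\sigma$ with $1/(2B)\le\sigma\le1$, and its other eigenvalues lie in $[0,1+B^2\varepsilon]$. Let $z_1$ be the component along the top eigenvector, and let $z_2$ be the norm of the rest.

By (21) there is a constant $z_0$ with the following property for small $\varepsilon$. While $z\le z_0$, a step multiplies $z$ by at most 3. If moreover $|z_1|\ge z_2$, the step preserves this inequality and multiplies $|z_1|$ by at least $1+\sigma/2$.

With probability at least $1-\delta$, the start has $|z_1|\ge\eta\delta/\sqrt M$. After $t_0=\lceil C\log(M/\delta)\rceil$ steps, the linear map alone would give $|z_1|\ge4\max(z_2,\eta)$. By (21), the true iterate differs from the linear one by at most $C9^{t_0}\eta^2/\sqrt{p^*_{\min}}$. Since $M\le2/p^*_{\min}$, the bound on $\eta$ makes this at most $\eta$ and keeps $z\le z_0$. So $|z_1|\ge z_2$ at time $t_0$.

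From then on, $|z_1|$ grows geometrically until $z$ exceeds $z_0$. The total change of $\pi$ is at most $Cz_0^2$, so $\pi$ stays in $[\frac14,\frac34]$ if $z_0$ is small.

The step at which $z$ first exceeds $z_0$ changes $(a,b)$ by at least a constant in $L^2$. Posterior probabilities lie in $[0,1]$, so this step also changes the model by a constant in total variation. By (1) and Pinsker's inequality, it raises $F$ by at least a constant, which we call $2\gamma_0$. Initially $F\ge-4\eta^2\ge-\gamma_0$. Thus $F\ge\gamma_0$ is reached, and part b) applies. ∎

The logarithm in (12) is needed for part a).

**Theorem 5.** *Let $r=2$ and $|X|=|Y|=n\to\infty$. Let the true models be $\beta$-nondegenerate with uniform marginals. Suppose that $m/n\to\infty$ and $m\le\frac12n\log n$. Then, with probability tending to one, some proper stable point has $F\ge c(\beta)>0$ and is not a global maximum.*

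*Proof.* Call an observation *isolated* if neither of its values occurs in any other observation. Since $p^\circ(x,y)\le C/n^2$, a given observation is isolated with probability $(1+o(1))e^{-2m/n}$. Two given observations are both isolated with probability at most $(1+o(1))e^{-4m/n}$. Since $me^{-2m/n}\ge m/n\to\infty$, Chebyshev's inequality shows that an isolated observation $(x_0,y_0)$ exists with probability tending to one.

The true model has $F=p^*[\log\varphi^\circ]-\mathrm{KL}(\lambda\|\lambda^\circ)$. The first term is within $o(1)$ of the mutual information of the features, in probability. This information is at least $c\,\lambda^\circ[(\varphi^\circ-1)^2]\ge c$. The second term has expectation at most $2n/m$. Deleting the isolated observation changes both terms by $o(1)$. So a global maximum for the reduced sample has $F\ge c$ and is proper.

Let $\pi=p(k{=}1)$ at this maximum. Restore the observation, with $p(k{=}1|x_0)=p(k{=}1|y_0)=\pi$ and all other posteriors unchanged. The old values of $R_k$ are unchanged and the new ones equal 1. This is a proper stable point for the full sample, and its $F$ is $1-1/m$ times the former value.

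At this point $F=J(Q)$, by (2). Change the posterior of the isolated observation in $Q$ from $\pi$ to any $\pi'\ne\pi$. With $H_2$ the binary entropy, $J$ increases by

$$H_2\Big(\big(1-\tfrac1m\big)\pi+\tfrac1m\pi'\Big)-\big(1-\tfrac1m\big)H_2(\pi)-\tfrac1mH_2(\pi')>0 .$$

By (2), the point is not a global maximum. ∎

Together the theorems give the following description. Fix $\beta$ and $\gamma$, and take a sample of size (12) from a $\beta$-nondegenerate model, with a sufficiently large constant. With probability at least $1-\delta$:

a) for any number of states, the table of greatest likelihood is unique, conditions (3)–(6) recognize it, and iteration (16) converges to it geometrically;

b) for two states, every proper stable point either has $F<\gamma$ or is a global maximum;

c) for two states, the algorithm $T$ converges to a global maximum from a small random start, with high probability over the start.

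The constants can be computed from the proofs but have not been optimized. No rate of convergence is claimed for $T$, and for $r>2$ convergence to the global maximum is proved only for iteration (16).
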